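# Consistent Forests, Inconsistent Cascades: Out-of-Bag Stacking of Bernoulli Random Forests

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bernoulli random forests (BRFs) were proposed as consistent estimators and as building blocks of deep forest cascades. We show that a two-layer cascade can lose consistency even when its second layer is trained on out-of-bag predictions, so that no label enters its own feature. We study regression with bounded labels and trees that split until the minimum leaf size prevents it. Our main setting has one uniform feature, a continuously varying label law, and a regression function with a continuous positive derivative. The first layer has random splitting points, leaf size $k\in[n^{3/4},n^{1-\eta}]$, and on the order of $k^4/n^2$ trees. For second-layer leaf sizes $\log^3 n\le\ell=o(n)$, the cascade is consistent if $k\ell\ge n\log^4 n$. If $k\ell\le n^{1-\eta}$, it converges to an explicit limit, which for binary labels is wrong almost everywhere. For categorical features with noisy labels, on the order of $n$ trees and $n^{2/3}\log^3n\le\ell=o(n)$, we find the exact limit under any splitting criterion. In that case the out-of-bag error of the second layer converges to a value below the Bayes risk.**

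***Index Terms*— Consistency, deep forests, out-of-bag prediction, random forests (RFs), stacking.**

## I. Introduction

A random forest (RF) averages many randomized decision trees [2]. Its theory has advanced largely through variants whose consistency can be proved. One of them is the Bernoulli RF (BRF) of Wang *et al.* [1]. It divides the data of each tree into a structure part and an estimation part, and two coin flips decide whether a split is greedy or random. Its consistency theorem asks that the leaf size tend to infinity and be $o(n)$, and it places no restriction on the number of trees.

Wang *et al.* also propose BRFs as the units of a deep cascade [3], in which each layer receives the original features and the predictions of the preceding layer. They suggest that consistency of the units provides a basis for analyzing such models. We ask whether their theorem extends in this way.

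The question is most interesting when the usual precaution against overfitting is taken. Let the feature $Z_i$ passed on for the $i$th training point be its *out-of-bag* (OOB) prediction, computed only from trees that never saw that point. Then $\mathbb E[Y_i\mid X_i,Z_i]=f(X_i)$, where $f$ is the regression function. The second layer therefore has the correct target, and one might expect a consistent second layer to find it.

This can fail because the training pairs of the second layer are dependent. Let $F$ be the first forest and let $\varepsilon_i=Y_i-f(X_i)$. In the settings below,
$$Z_i\approx F(X_i)-w\varepsilon_i+sG_i,$$
where $w$ is the weight of the omitted label and $sG_i$ is Gaussian Monte Carlo noise. A new point $x$ receives the feature $F(x)$. A sufficiently fine second layer thus averages those labels for which $sG_i\approx w\varepsilon_i$. This reweights the noise by $\exp(-w^2\varepsilon^2/2s^2)$, which in general shifts its mean.

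This paper makes three **contributions**.

1) With one uniform feature, an increasing regression function, a randomly split first layer with large leaves, and a critical number of trees, we show that an OOB cascade of two consistent BRFs can be inconsistent. The transition occurs when the product of the two leaf sizes is $n^{1+o(1)}$, and we compute the limit below it (Theorem 1).
2) For categorical features, on the order of $n$ trees and large second-layer leaves, we compute the limit under any splitting criterion. The two layers may have identical parameters. OOB validation prefers the faulty second layer to the consistent first one (Theorem 2).
3) For contrast, we show that holding out a fixed number of common folds, and averaging over them after the second layer, gives consistency for bounded data under mild conditions on the second layer (Theorem 3).

Section II reviews earlier work and Section III defines the cascade. Section IV proves the main theorem, Section V treats categorical features, and Section VI treats common folds. Section VII concludes. Technical lemmas are proved in Appendices A–D.

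## II. Related Work

### A. Methodology of Forest Cascades

Training one learner on the held-out predictions of another goes back to Wolpert [4] and Breiman [5]. Zhou and Feng [3] stack greedy and completely random forests and generate the new features by cross-validation. OOB predictions [2] are a convenient substitute because they require no refitting.

The closest antecedent of our mechanism is an example of Prokhorenkova *et al.* [6]. For a constant categorical feature, the leave-one-out mean of the labels reveals the omitted label, so that one split fits the training set perfectly. Related dependence is known to bias OOB error estimates [7]. The decomposition of an OOB mean into an influence term and Monte Carlo noise underlies the jackknife-after-bootstrap [8], [9]. We use both ideas. What we add is that the effect persists in the limit for a continuous feature and two consistent forests, together with its exact size and the threshold at which it disappears.

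### B. Consistency of Forests and Cascades

Consistency of single forests is established under various conditions in [1] and [10]–[13]. Chetverikov *et al.* [14] prove inconsistency of single forests whose node size is fixed. In our examples the leaf sizes can all diverge.

For cascades, Arnould *et al.* [15] give tight risk bounds for two centered trees on chessboard data. They also exhibit a bias, caused by a second tree that is too shallow to be consistent itself. Lyu *et al.* [16] prove consistency for a simplified two-layer deep forest and, under additional conditions, an error of order $1/M^2$ in the number $M$ of trees. We know of no earlier proof that OOB stacking of two consistent forests can be inconsistent when the features have a density.

## III. The Out-of-Bag Cascade

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^D\times[0,1]$. Put $f(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon=Y-f(X)$.

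### A. Training Data Set Partitioning

Each tree independently gives each training point one of three equally likely *roles*: **structure**, **estimation**, or **held out**. The first two parts have equal expected sizes, as in the default setting of [1]. The tree does not use the third part.

### B. Tree Construction

Consider a tree with $d$ features and leaf size $k$. A splitting point is *admissible* if both children receive at least $k$ estimation points. For each feature, the admissible points form an interval.

At each node, one random candidate feature is drawn with probability $p_1$, and $\lfloor\sqrt d\rfloor$ are drawn otherwise. For each candidate, the splitting point is uniform on the admissible interval with probability $p_2$. Otherwise it is an admissible point chosen by an impurity criterion on the structure part. The criterion then selects among the candidates. Our results hold for every criterion and every way of breaking ties. The probabilities $p_1,p_2$ do not depend on $n$.

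Candidates without an admissible point are discarded, and the draw is repeated if none remains. A node is a leaf when no feature has an admissible point. This is the usual minimum-leaf-size rule. Algorithm 2 of [1] instead stops at the first inadmissible proposal, and the theorem there makes an assumption on the law of the splitting points. All our statements concern the rule given here.

### C. Prediction

A tree predicts the mean estimation label in the leaf of the query. Empty means are set to zero. The first layer consists of trees $T_1,\dots,T_M$ with leaf size $k$. Let $O_i^m$ indicate that tree $m$ holds out point $i$, and define
$$F(x)=\frac1M\sum_{m}T_m(x),\qquad Z_i=\frac{\sum_m O_i^mT_m(X_i)}{\sum_m O_i^m}.\tag{1}$$
The second layer is a BRF $H$ with leaf size $\ell$ and any number of trees, trained on the pairs $((X_i,Z_i),Y_i)$. The cascade predicts $\hat f_n(x)=H(x,F(x))$.

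## IV. Proof of Inconsistency

Throughout, $L=\log n$ and $\varphi$ is the standard normal density. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

### A. Preliminaries

*Definition 1:* The cascade is consistent if $\mathbb E(\hat f_n(X)-f(X))^2\to0$.

The limiting bias will be
$$b_x(t)=\frac{\mathbb E[\varepsilon e^{-t\varepsilon^2/2}\mid X=x]}{\mathbb E[e^{-t\varepsilon^2/2}\mid X=x]},\qquad t\ge0.\tag{2}$$
By uniqueness of Laplace transforms, $b_x$ vanishes identically if and only if the noise at $x$ is symmetric. For binary labels with $0<f(x)<1$, direct calculation gives
$$\operatorname{logit}\big(f(x)+b_x(t)\big)=\operatorname{logit}f(x)+t\big(f(x)-\tfrac12\big).\tag{3}$$

Our first lemma adapts the contraction argument of [1] and [11] to admissible splits. Consider a node with $N\ge2\ell$ estimation points in a tree of leaf size $\ell$. Its *core* is the closed box whose side in each feature runs from the $\ell$th smallest to the $\ell$th largest value among these points. If $N<2\ell$, the core is empty and its sides have length zero. At most $2d\ell$ estimation points of a node lie outside its core.

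*Lemma 1:* Fix the training pairs, their roles, and a query point, and let $p=p_1p_2$. Moving $K$ steps down the path of the query multiplies the expected length of each side of the core by at most $(1-p/(4d))^K$. A path that reaches a leaf stays there.

*Proof:* The core of a child lies in the core of its parent. A side of positive length is cut at a uniform point with probability at least $p/d$, and the longer piece has expected relative length $3/4$. The core of a leaf has no side of positive length. □

The second lemma describes the OOB features near a query. In it we condition on the training data, and $T$ and $O_i$ refer to one first-layer tree.

*Lemma 2:* Let $x$ be a query and $J$ a set of training indices. Let $T^0\in[0,1]$ be a function of the randomness of $T$ that is independent of the roles in $J$. Put $\sigma^2=\operatorname{Var}T^0$ and let $s=(1+o(1))\sigma\sqrt{2/M}$. Suppose that $\sigma\ge1/n$, $\sqrt n\le M\le n^2$, and $M^{-1/2}\le\beta\le n^{-1/5}$. Suppose also that, for a constant $t\ge0$ and uniformly over $i\in J$ and $y\in\{x\}\cup\{X_j:j\in J\}$:

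1) $|T^0-\mathbb ET^0|+|T(y)-T^0|\le\sigma L$ with probability $1-O(n^{-10})$;
2) $\mathbb E(T(y)-T^0)^2\le\beta^2\sigma^2$;
3) $\mathbb E[T(X_i)\mid O_i=1]-\mathbb ET(x)=-s(\sqrt t\,\varepsilon_i+o(1))$.

Let $\xi_i=(Z_i-F(x))/s$. Fix $B>0$ and a family of at most $n^2$ sets $A\subset J$. With probability $1-O(n^{-2})$,
$$\sum_{i\in A}\varepsilon_i^j\,\mathbb I\{\xi_i\in I\}=\int_I\sum_{i\in A}\varepsilon_i^j\varphi(\xi+\sqrt t\,\varepsilon_i)\,d\xi+o(|A||I|)+O\big((1+\beta|A|)L^2\big)\tag{4}$$
uniformly over the family, all intervals $I\subset[-B,B]$, and $j\in\{0,1,2\}$.

### B. Proof of the Threshold Theorem

The constant in the theorem comes from Rényi's parking process [17], [18]. Points arrive on the line according to a unit-rate Poisson process in space and time. A point is accepted if it is at distance at least one from all previously accepted points. Let $W\in(1,2)$ be the length of the final gap containing the origin, and put
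$$\kappa=\frac{2\,(\mathbb E W^{-1})^2}{27\,\mathbb EW^2}.$$

*Theorem 1:* Let $X$ be uniform on $[0,1]$. Let the conditional law of $Y$ be weakly continuous in $x$, and let $f$ have a continuous positive derivative on $[0,1]$. Let the first layer have $p_2=1$ and the second have $p_1p_2>0$. Suppose that, for some $\eta>0$,
$$n^{3/4}\le k\le n^{1-\eta},\qquad Mn^2/k^4\to\lambda\in(0,\infty).$$

1) If $k\ell\ge n\log^4n$ and $\ell/n\to0$, the cascade is consistent.
2) If $k\ell\le n^{1-\eta}$ and $\ell\ge\log^3n$, then
$$\hat f_n(X)\longrightarrow f(X)+b_X\!\left(\frac{\kappa\lambda}{f'(X)^2}\right)\quad\text{in mean square}.\tag{5}$$
In particular, the cascade is inconsistent for binary labels.

For example, part 2 applies to $\mathbb P(Y=1\mid X=x)=x$ with $M=n$, $k=\lceil n^{3/4}\rceil$ and $\ell=\lceil n^{1/5}\rceil$. Either layer alone, trained on the original data, is consistent (see Section VI).

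We need three facts about the first layer. Put $h=k/n$. Call a tree *typical* if every interval $R\subset[0,1]$ with $|R|\ge L^2/n$ contains at most $2n|R|$ training points and its set $E(R)$ of estimation points satisfies
$$\Big||E(R)|-\tfrac13n|R|\Big|+\Big|\sum_{i\in E(R)}\varepsilon_i\Big|\le C\sqrt{n|R|L}.\tag{6}$$
In particular, $n|R|/4\le|E(R)|\le n|R|/2$. Bernstein's inequality and a union bound show that a tree is typical with probability $1-O(n^{-20})$. By Markov's inequality, with probability tending to one the data are such that a tree is typical with conditional probability at least $1-n^{-10}$. Lemmas 3–5 are conditional on such data.

A typical first-layer tree has between $k$ and $2k$ estimation points in each leaf, so its leaves have length at most $8h$. Since $\sqrt{L/k}=o(h)$, it satisfies $\sup|T-f|\le Ch$.

*Lemma 3:* Let $x\in[0,1]$, $L^2/n\le u\le1/k$, and $J=\{i:|X_i-x|\le u\}$. A first-layer tree can be coupled with a tree grown after deleting $J$, which is independent of the roles in $J$, as follows. Except with probability $CuL^2/h$, the two trees have the same leaf at $x$, and this leaf contains every $X_i$ with $i\in J$.

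Let $T^0$ be the prediction at $x$ of the tree grown without $J$.

*Lemma 4:* With probability tending to one, $F$ is nondecreasing, $\max_i|Z_i-F(X_i)|\le CL^2/k$, and
$$F(y')-F(y)\ge c(y'-y)\quad\text{for }y,y'\in[9h,1-9h]\text{ with }y'-y\ge1/n.$$

*Lemma 5:* Fix $x\in(0,1)$ and take $u=1/(kL^3)$. Then $J$ and $T^0$ satisfy the hypotheses of Lemma 2 with $s\asymp1/k$, $t=\kappa\lambda/f'(x)^2$, and $\beta|J|=O(1)$.

*Proof of Theorem 1:* Predictions are bounded, so by Jensen's inequality it suffices to prove convergence in probability for one second-layer tree. Fix $\rho\in(0,1/2)$ and consider queries $x\in[\rho,1-\rho]$. We let $\rho\to0$ at the end. We may assume that the second-layer tree satisfies (6) and that the conclusions of Lemma 4 hold. Put $v=(x,F(x))$ and $a=L^3/k$.

*Step 1: Large nodes are essentially intervals.* The *trace* of a box $Q$ is the interval $\{y:(y,F(y))\in Q\}$. Suppose that it meets $[\rho,1-\rho]$ and has endpoints $y_1\le y_2$. Then:

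(i) $Q$ contains $(X_i,Z_i)$ whenever $\max(y_1,9h)+a<X_i<\min(y_2,1-9h)-a$.

(ii) If $y_2\le1-10h$, then $Q$ contains no training point with $X_i>y_2+2a$. The symmetric statement holds at $y_1$.

For (i), Lemma 4 gives $F(X_i-a)\le Z_i\le F(X_i+a)$. For (ii), it gives $F(y_2+a)\le Z_i$. If $Q$ contained $(X_i,Z_i)$, it would then contain $(y_2+a,F(y_2+a))$, contrary to the definition of $y_2$.

*Step 2: Proof of part 1.* The leaf containing $v$ has between $\ell$ and $2\ell$ estimation points, since the $X_i$ are distinct. By (i) and (6), its trace has length $o(1)$. By (i) and (ii), its estimation points differ from those of its trace by $O(na)=o(\ell)$ points. By (6), their mean label is $f(x)+o(1)$.

*Step 3: In part 2, the query reaches a node with a small core.* Let $p=p_1p_2$ for the second layer. Call a node *long* if its trace meets $[\rho,1-\rho]$ and has length greater than $La$.

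By Step 1 and (6), the endpoints of the admissible $X$-interval of a long node differ from those of its trace by $o(y_2-y_1)$. Here we use $\ell/n\le1/k$, and the fact that a trace coming within $10h$ of the boundary has length at least $\rho/2$. Thus every long node is split, and with conditional probability at least $p/8$ it is cut in the middle third of its trace. A tree with $j$ such cuts has $j+1$ disjoint traces of length at least $La/3$. The expected number of long nodes is therefore at most $C/(La)$.

Let $Q_0(x)$ be the first node on the path to $v$ that is not long. By (ii), its training points have $|X_i-x|\le2La$. The sides of its core are therefore at most $4La$ and $F(x+2La)-F(x-2La)+a$. Since $F$ is monotone and bounded, both bounds have integral $O(La)$ over $x$.

Let $Q_1(x)$ be the node $K=\lceil(\log L)^2\rceil$ steps further down, and put $u=1/(kL^3)$. By Lemma 1, the sides of its core have expectation at most $CLa(1-p/8)^K=o(u)$ after integration over $x$. Hence both are shorter than $u/2$ with probability tending to one. From now on, probabilities include the random query.

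The expected number of distinct nodes $Q_1(x)$ is at most $C2^K/(La)$. Put $z=2^{-K}/k$, and note that $L^2/n=o(z)$ and $z=o(u)$. The probability that the query lies within $z$ of an endpoint of the trace of $Q_1(x)$ is at most $C2^Kz/(La)=C/L^4$. Otherwise, Lemma 4 gives
$$Q_1(x)\supset v+[-cz,cz]^2.\tag{7}$$

*Step 4: The leaf is small.* Apply Lemmas 2 and 5 to the sets $A=E(R)$ of second-layer estimation points in intervals $R\subset[x-u,x+u]$. These sets do not depend on the first-layer trees. For each fixed $x$, (4) holds with probability tending to one, and its last term is $O(L^2)$. By dominated convergence, the consequences below also hold for the random query.

By (4) with $j=0$ and (6), every square of side $cz$ inside $v+[-u,u]^2$ contains at least
$$c'\,nz\cdot\frac zs-O(L^2)\ \ge\ c''\,4^{-K}\frac nk\ >\ 4\ell$$
estimation points. At most $4\ell$ estimation points of $Q_1(x)$ lie outside its core. The core therefore meets every such square contained in $Q_1(x)$.

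If $Q_1(x)$ extended beyond $v+[-u,u]^2$, then by (7) it would contain two such squares separated by more than $u/2$ in one coordinate. This contradicts Step 3. Hence the leaf containing $v$ lies in $v+[-u,u]^2$.

*Step 5: The leaf mean.* Write this leaf as $R\times(F(x)+sI)$ and put $A=E(R)$. Then $|A|\ge\ell\ge L^3$, and $I\subset[-u/s,u/s]$ with $u/s\to0$. Let
$$m_j=\mathbb E[\varepsilon^j\varphi(\sqrt t\,\varepsilon)\mid X=x].$$
Apply Hoeffding's inequality to all runs of at least $L^3$ consecutive estimation points. Together with continuity of the conditional law, it shows that the mean of $\varepsilon_i^j\varphi(\sqrt t\,\varepsilon_i)$ over $A$ is $m_j+o(1)$ with probability tending to one. By (4), the sum of $\varepsilon_i^j$ over the estimation points of the leaf equals
$$|A||I|\,(m_j+o(1))+O(L^2),\qquad j=0,1.$$
For $j=0$ this sum is at least $L^3$, and $m_0>0$. The mean noise in the leaf thus tends to $m_1/m_0=b_x(t)$, which proves (5). For binary labels, (3) shows that $b_x(t)\ne0$ for almost every $x$. □

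## V. Extension to Categorical Features

When the features take finitely many values, the first layer may be greedy and the two leaf sizes may be equal. The *OOB error* of a layer is the mean squared difference between the training labels and that layer's OOB predictions, formed as in (1).

*Theorem 2:* Let $X$ take finitely many values, with probabilities $\pi_x>0$ and conditional label variances $v_x>0$. Let both layers have arbitrary $p_1,p_2\in[0,1]$. Suppose that
$$k=o(n),\qquad n^{2/3}\log^3n\le\ell=o(n),\qquad M\ge n^{2/3},\qquad M/n\to\lambda\in[0,\infty).$$
Then, for every value $x$ of $X$,
$$\hat f_n(x)\longrightarrow f(x)+b_x\!\left(\frac{\lambda}{4\pi_xv_x}\right)\quad\text{in mean square}.\tag{8}$$
The OOB error of the first layer tends in probability to the Bayes risk $\sum_x\pi_xv_x$. If the number of second-layer trees diverges, the OOB error of that layer tends in probability to a limit that is at most
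$$\sum_x\frac{\pi_xv_x}{1+\lambda/(4\pi_x)}.\tag{9}$$

For example, take ten equally likely categories, binary labels with success probability $0.1$, and $M\sim n/10$. The cascade converges to about $0.035$, while its OOB error converges to at most 80% of the Bayes risk. A rule that keeps a layer when it lowers the OOB error keeps this one with probability tending to one.

*Proof:* Divide the training points of category $x$, by index, into blocks $J$ of size between $r=\lceil n^{1/3}\rceil$ and $2r$. With probability tending to one, the following hold for all categories:

- their empirical frequencies and variances are $\pi_x+o(1)$ and $v_x+o(1)$;
- their label means satisfy $\bar Y_x=f(x)+O(\sqrt{L/n})$;
- every block satisfies $|\sum_{i\in J}\varepsilon_i|\le C\sqrt{rL}$.

Condition on such data. Except with probability $O(n^{-10})$, a tree has $(1+o(1))n\pi_x/3\ge k$ estimation points in each category. A node containing two categories then admits a split. Thus $T(x)$ is the mean estimation label of category $x$, whatever the criterion.

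Let $T^0$ be this mean with $J$ omitted, and let $e_i$ indicate the estimation role. If $\bar Y$ is the label mean of the category outside $J$, then
$$T^0-\bar Y=\frac{\sum_i(e_i-\frac13)(Y_i-\bar Y)}{\sum_ie_i},$$
with both sums over the category outside $J$. Hence $\sigma^2\sim2v_x/(n\pi_x)$. Since $|T(x)-T^0|\le Cr/n$, Hoeffding's inequality gives hypothesis 1 of Lemma 2.

The difference $T(x)-T^0$ is $\sum_{i\in J}e_i(Y_i-T^0)$ divided by the number of estimation points in the category. Its second moment is $O(rL/n^2)$, so hypothesis 2 holds with $\beta=Cn^{-1/3}\sqrt L$.

Adding $Y_i$ to a mean $\mu$ of $N$ labels changes it by $(Y_i-\mu)/(N+1)$. Therefore
$$\mathbb E[T(x)\mid O_i=1]-\mathbb ET(x)=-\frac{\varepsilon_i+o(1)}{n\pi_x}.$$
This is hypothesis 3 with $s^2=4v_x/(Mn\pi_x)$ and $t=\lambda/(4\pi_xv_x)$.

Let $A$ consist either of all points of the category or of its estimation points for one second-layer tree. Sum (4) over the $O(n^{2/3})$ blocks and apply the law of large numbers. The additive errors total $O(n^{2/3}L^{5/2})=o(\ell)$. With probability tending to one,
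$$\sum_{i\in A}\varepsilon_i^j\,\mathbb I\{\xi_i\in I\}=|A|\Big(\int_Im_j(\xi)\,d\xi+o(|I|)\Big)+o(\ell)\tag{10}$$
uniformly over $I\subset[-B,B]$, where $m_j(\xi)=\mathbb E[\varepsilon^j\varphi(\xi+\sqrt t\,\varepsilon)\mid X=x]$.

Put $\delta=\sqrt{\ell/n}$. By (10), every subinterval of length $\delta$ contains more than $\ell$ estimation points. A leaf cannot contain two disjoint intervals of this kind. Thus, for $|\xi|\le B-1$, the leaf containing $(x,F(x)+s\xi)$ extends at most $3\delta s$ from that point in the last feature.

With probability tending to one, none of these leaves contains a point of another category. Indeed, Hoeffding's inequality gives $Z_i=\bar Y_{X_i}+o(n^{-1/2})$ uniformly in $i$, and $F(x)=\bar Y_x+o(n^{-1/2})$. Also $s=o(n^{-1/2})$. By the central limit theorem, $\sqrt n\,|\bar Y_x-\bar Y_{x'}|$ is bounded away from zero in probability for $x'\ne x$.

By (10), the tree's prediction at $(x,F(x)+s\xi)$ therefore tends in probability to $f(x)+m_1(\xi)/m_0(\xi)$, uniformly for $|\xi|\le B-1$. Taking $\xi=0$ and averaging over trees proves (8).

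The first OOB error tends to the Bayes risk because $\max_i|Z_i-f(X_i)|\to0$ in probability. In the second layer, all but $o_P(n)$ points are held out by at least a quarter of the trees, so the uniform convergence above applies to their OOB predictions. Use (10) with $j=0,1,2$ and let $B\to\infty$. The OOB error in category $x$ tends to
$$\mathbb E\big[\operatorname{Var}(\varepsilon\mid X,\ G-\sqrt t\,\varepsilon)\ \big|\ X=x\big],$$
where $G$ is an independent standard normal variable. This is at most $v_x/(1+tv_x)$, the error of the best linear predictor, which gives (9). □

## VI. Further Comparison

The failure depends on drawing the held-out part afresh for every tree. To see this, divide the indices into a fixed number $V\ge2$ of folds of nearly equal size. Let $F_b$ be any $[0,1]$-valued estimator trained outside fold $b$, and set $Z_i=F_b(X_i)$ for $i$ in that fold. Train the BRF $H$ on these features and predict $V^{-1}\sum_bH(x,F_b(x))$. A standard argument then applies.

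*Theorem 3:* If the second layer has $p_1p_2>0$, $\ell/\log n\to\infty$ and $\ell/n\to0$, this estimator is consistent for every law of $(X,Y)$ on $[0,1]^D\times[0,1]$.

*Proof:* Consider one second-layer tree, and let $\hat{\mathcal L}$ be the mean squared error on its estimation points. Put $\mathcal L_b(g)=\mathbb E[(Y-g(X,F_b(X)))^2\mid F_b]$ for deterministic $g$.

We use [19, Th. 9.1]. For $N$ i.i.d. points and a class of $[0,1]$-valued functions, some empirical mean deviates from its expectation by more than $\delta$ with probability at most $8\mathcal Ne^{-N\delta^2/128}$. Here $\mathcal N$ bounds the empirical $L^1$ covering number at radius $\delta/8$. For the squared losses of trees with at most $n/\ell$ leaves and values in $[0,1]$, counting splits and rounding leaf values gives $\log\mathcal N=O(nL/\ell)=o(n)$. Given $F_b$, the training pairs in fold $b$ are i.i.d. Hence $\hat{\mathcal L}-V^{-1}\sum_b\mathcal L_b\to0$ in probability, uniformly over these trees.

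Choose a Lipschitz function $\tilde f$ with values in $[0,1]$ and $\mathbb E|\tilde f(X)-f(X)|\le\delta$. On each node at depth $K$, and on each earlier leaf, let $g_0$ be the value of $\tilde f$ at a point of the core, or zero if the core is empty. By Lemma 1, the mean of $|g_0(X_i,Z_i)-\tilde f(X_i)|$ over the estimation points has expectation at most $\delta+O(2^K\ell/n)$, for a sufficiently large fixed $K$.

The fitted tree $g$ minimizes $\hat{\mathcal L}$ among functions constant on its leaves. Thus $\hat{\mathcal L}(g)\le\hat{\mathcal L}(g_0)$, and
$$\limsup_n\ \mathbb E\,V^{-1}\sum_b\mathcal L_b(g)\le\mathbb E\varepsilon^2+4\delta.$$
Let $\delta\to0$ and apply Jensen's inequality over folds and trees. □

The same proof applies without the added feature. In particular, each layer in Theorem 1 is consistent on its own.

## VII. Conclusion

The consistency of BRFs does not extend to OOB cascades without further conditions that link the layers. In the setting of Theorem 1, the product of the leaf sizes determines the outcome. In the setting of Theorem 2, a number of trees proportional to the sample size can cause a bias that OOB validation reports as an improvement.

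The example with a density is one-dimensional, has a randomly split first layer, and uses unequal leaf sizes. We have not determined whether these restrictions can be removed, or what happens with many more trees. The results concern regression and probability estimates. By (3), the limiting bias does not change the majority class for binary labels.

## Appendix A: Proof of Lemma 2

Let $T^0_m$ be the copy of $T^0$ in tree $m$, let $\bar T^0$ be the mean of these copies, and put $U_m=T_m^0-\bar T^0$. Then
$$Z_i=\bar T^0+\zeta_i+\frac{\sum_mO_i^m(T_m(X_i)-T_m^0)}{\sum_mO_i^m},\qquad\zeta_i=\frac{\sum_mO_i^mU_m}{\sum_mO_i^m}.$$
All exceptional events below have total probability $O(n^{-2})$. Truncating at the bound in hypothesis 1 changes means by $O(n^{-10})$, which is negligible.

Each point is held out at least $M/4$ times. Given $(O_i^m)_m$, the last term in the expression for $Z_i$ is an average of independent variables. They have mean $d_i=\mathbb E[T(X_i)-T^0\mid O_i=1]$ and second moment at most $3\beta^2\sigma^2$. By Bernstein's inequality, this term differs from $d_i$ by at most
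$$C\big(\beta\sigma\sqrt{L/M}+\sigma L^2/M\big)\le C\beta sL^2.$$
Similarly, $F(x)=\bar T^0+d_0+O(\beta sL^2)$ with $d_0=\mathbb E[T(x)-T^0]$. Thus
$$\xi_i=\tilde\xi_i+O(\beta L^2),\qquad\tilde\xi_i=(\zeta_i+d_i-d_0)/s.\tag{A.1}$$
Since $T^0$ is independent of $O_i$, hypothesis 3 says that $(d_i-d_0)/s=-\sqrt t\,\varepsilon_i+o(1)$.

Now condition on $(T_m^0)_m$. By hypothesis 1 and Hoeffding's inequality, we may assume that $\max|U_m|\le2\sigma L$ and $\hat\sigma^2:=M^{-1}\sum U_m^2=(1+o(1))\sigma^2$. The variables $\tilde\xi_i$, $i\in J$, are conditionally independent.

Apart from the exponentially unlikely event that $i$ is never held out, $\zeta_i\le s\xi$ means $\sum_mO_i^m(U_m-s\xi)\le0$. This sum has mean $-Ms\xi/3$ and variance $\frac29M(\hat\sigma^2+s^2\xi^2)$. For bounded $\xi$, the Berry–Esseen theorem gives
$$\mathbb P(\zeta_i\le s\xi)=\Phi(\xi\vartheta)+O(L/\sqrt M),$$
where $\Phi$ is the standard normal distribution function and $\vartheta=s\sqrt{M/2}/\hat\sigma=1+o(1)$. Consequently, for intervals $I\subset[-B-1,B+1]$,
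$$\mathbb P(\tilde\xi_i\in I)=\int_I\varphi(\xi+\sqrt t\,\varepsilon_i)\,d\xi+o(|I|)+O(\beta L).$$

Apply Bernstein's inequality to $\sum_{i\in A}\varepsilon_i^j\mathbb I\{\tilde\xi_i\in I\}$, for all $A$ in the family and all $I$ with endpoints on a grid of mesh $\beta$. If $\mu$ is the expected number of indices counted, the deviation is at most $C(\sqrt{\mu L}+L)\le\mu/L+CL^2$. This proves (4) for $\tilde\xi_i$ and grid intervals.

By (A.1), passing to $\xi_i$ and arbitrary intervals affects only indices with $\tilde\xi_i$ within $C\beta L^2$ of an endpoint. The case $j=0$ bounds their number by $O((1+\beta|A|)L^2)$. □

## Appendix B: Proof of Lemma 3

Let proposals arrive according to a Poisson process on $[0,1]\times(0,\infty)$. A proposal becomes a cut if it is admissible in the current node containing it. The next cut of each node is then uniform on its admissible interval, so this generates a first-layer tree. Use the same proposals, and the same roles outside $J$, for the tree grown without $J$.

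Assume that the full tree is typical, so that $|J|\le4nu$. Call a cut on the path to $x$ *bad* if it lies within $u$ of $x$, or within $16u$ of an endpoint of the admissible interval. The bad positions have total length at most $34u$.

A cut that is not bad leaves at least $k+4nu$ estimation points on each side. It remains admissible after $J$ is deleted, and deletion creates no new admissible points. If no cut is bad, the two paths therefore coincide and their leaf contains $J$.

It remains to bound the probability of a bad cut. By (6), a node with $N\ge3k$ estimation points has an admissible interval of length at least $2(N-2k)/n$. Along the path, $N$ falls by at least $k$ at each step. The reciprocals of these lengths thus sum to at most $L/h$. If each such node specifies a set of length at most $z$, it follows that
$$\mathbb P(\text{some such node is cut in its set})\le zL/h.\tag{B.1}$$

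At most one node on the path has $2k\le N<3k$, and its parent has at least $3k$ points. Let $\omega$ be the length of its admissible interval, with $\omega=\infty$ if there is no such node. For $z\ge L^2/n$, the event $\omega\le z$ forces $N\le2k+nz/2$. By (6), this confines the parent's cut to a set of length $Cz$. Hence $\mathbb P(\omega\le z)\le CzL/h$ by (B.1). Summing over $O(L)$ dyadic values of $z\ge u$ gives
$$\mathbb E\min(1,34u/\omega)\le CuL^2/h.$$
This bounds the probability of a bad cut at the remaining node. Adding (B.1) with $z=34u$ proves the lemma. □

We record a consequence. Let $N^0$ be the number of labels averaged in $T^0$, let $e_j$ indicate the estimation role, and put
$$T^*=\frac{N^0T^0+\sum_{j\in J}e_jY_j}{N^0+\sum_{j\in J}e_j}.$$
When the coupling succeeds, $T(x)=T(X_i)=T^*$ for all $i\in J$. For typical roles, the leaf defining $T^0$ has length at most $9h$. Whether or not the coupling succeeds, (6) then gives
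$$|T^*-f(x)|\le Ch,\qquad|T^*-T^0|\le4nu/k=o(h).\tag{B.2}$$

## Appendix C: Proof of Lemma 4

All $M$ trees are typical with probability tending to one. Consider a cut at $y$ in a typical tree. At least half of the estimation points of the leaf to its right lie beyond $y+h$. The mean of $f$ over that leaf therefore exceeds $f(y)+ch$, while its mean over the leaf to the left is at most $f(y)$. The mean noise is $o(h)$ in both. Thus the tree is nondecreasing and jumps by at least $ch$ at every cut.

Let $R\subset[9h,1-9h]$ be a cell of a grid of mesh $1/(2n)$. The first proposal within distance $5h$ of $R$ falls in $R$ with probability at least $|R|/(11h)=1/(22k)$. For typical roles it is then admissible. Since $M/k\ge cn^{1/4}$, Chernoff's inequality shows that, with probability tending to one, every such cell is cut by at least $cM/k$ trees. Hence $F$ increases by at least $c/n$ across each cell, which gives the slope bound.

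Finally, apply Lemma 3 and (B.2) with $x=X_i$ and $u=L^2/n$. They give
$$\mathbb E|T(X_i)-T^0|\le CL^2/k+CL^4/n\le CL^2/k.$$
Since $T^0$ is independent of $O_i$, the means $\mathbb E[T(X_i)\mid O_i=1]$ and $\mathbb ET(X_i)$ differ by at most $CL^2/k$. Typical trees satisfy $|T(X_i)-f(X_i)|\le Ch$. By Hoeffding's inequality, with probability tending to one, $Z_i$ and $F(X_i)$ lie within $Ch\sqrt{L/M}\le C\sqrt L/k$ of these respective means for all $i$. □

## Appendix D: Proof of Lemma 5

*The variance.* Rescale space by $y\mapsto(y-x)/(3h)$, and rescale time so that proposals have unit rate. Consider the tree grown without $J$, for typical roles. By (6), it accepts a proposal whose distance from earlier cuts and from the boundary exceeds $1+o(1)$. It rejects a proposal for which this distance is below $1-o(1)$.

The fate of a proposal depends only on chains of earlier proposals with spatial steps at most 2. For a proposal at time $\tau$, the expected number of such chains of length $j$ is $(4\tau)^j/j!$. Almost surely, it therefore depends on finitely many proposals, as in the construction of the parking process in [18]. Also, no two proposals are at distance exactly one.

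Couple all $n$ through one Poisson process on the line. Both endpoints of the parking gap containing the origin are then accepted for all large $n$. Their distance is $W<2$, so no further cut fits between them. Hence the rescaled leaf at $x$ converges in law to this gap.

By stationarity, the midpoint of the gap is uniform on $[-W/2,W/2]$ given $W$. By (6) and differentiability of $f$, the variable $(T^0-f(x))/(3hf'(x))$ converges in law to this midpoint, and $N^0/k$ converges in law to $W$. Both $(T^0-f(x))/h$ and $k/N^0$ are bounded for typical roles, and atypical roles contribute negligibly. Therefore
$$\sigma^2\sim\tfrac34h^2f'(x)^2\,\mathbb EW^2,\qquad w:=\tfrac13\,\mathbb E\frac1{N^0+1}\sim\frac{\mathbb EW^{-1}}{3k}.$$
Since $M\sim\lambda k^2h^2$, we obtain $s=\sigma\sqrt{2/M}\asymp1/k$ and $w^2/s^2\to\kappa\lambda/f'(x)^2=t$.

*Hypotheses 1 and 2.* For typical roles, all the predictions involved lie within $Ch$ of $f(x)$. This gives hypothesis 1. The coupling fails with probability at most $\theta=C/(khL)\le n/k^2$. By (B.2) and $k\ge n^{3/4}$,
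$$\mathbb E(T(y)-T^0)^2\le C\theta h^2+C(n/k^2)^2\le C(n/k^2)h^2.$$
We may take $\beta=C\sqrt n/k$, which lies in the required range. Since $|J|\le n/k$, we have $\beta|J|\le Cn^{3/2}/k^2\le C$.

*Hypothesis 3.* Replacing $T(X_i)$ and $T(x)$ by $T^*$ changes the two expectations by $O(\theta h)=o(1/k)$. The variable $T^*$ depends on the role of $i$ only through $e_i$. Let $T^*_-$ and $N_-$ be its value and denominator when $e_i=0$. Then
$$\mathbb E[T^*\mid O_i=1]-\mathbb ET^*=-\frac13\,\mathbb E\frac{Y_i-T^*_-}{N_-+1}=-w\varepsilon_i+o(1/k),$$
because $Y_i-T_-^*=\varepsilon_i+O(h)$ and $N_-=(1+o(1))N^0$ for typical roles. As $w/s\to\sqrt t$, this is hypothesis 3. □
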